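\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathcal Q}
\newcommand{\R}{\mathcal R}
\newcommand{\one}{\mathbf 1}

\title{Efficient algorithms and a sharp hardness threshold for the sensitivity of partial correlation to new data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest change that one new point from a rectangle can cause in a Pearson correlation is found by checking eight candidates. We ask whether sensitivity stays easy to compute once the correlation is adjusted for many covariates. The answer is governed by the asymmetry $\kappa\ge1$ of the feasible polytope about the sample mean. The sensitivity to one point has a fully polynomial additive approximation scheme, as does the sensitivity to any number of points when $\kappa=1$. For every $\kappa>1$, the sensitivity to two points is NP-hard to approximate, even in a box. Our main result is the exact approximation threshold. The least number of new points that overturns the sign of a partial correlation, or of a least-squares coefficient, can be approximated in polynomial time within the factor $((1+\kappa)/2)^2$, up to an additive constant. Achieving any smaller factor is NP-hard. The same factor is the optimal slack in the number of points when approximating the sensitivity itself.
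\end{abstract}

\section{Introduction}

A correlation reported from an ongoing study may not survive the next few observations. Harary \cite{harary} measures this risk by the $k$-ary sensitivity, the largest change that $k$ new points from a known feasible region can produce. For one point in a rectangle, he shows that the extreme correlations occur at a corner or where a regression line meets an edge.

The correlations monitored in trials and observational studies are usually adjusted for covariates such as age or baseline score. The statistic is then the partial correlation, which has the same sign and p-value as the corresponding multiple regression coefficient. New observations change the adjustment as well as the correlation, so the bivariate solution cannot simply be applied to residuals.

The closest work in higher dimensions concerns data poisoning. Li, Lai and Cui \cite{llc} find in closed form the single point of a Euclidean ball that moves one coefficient the most. Jagielski et al.\ \cite{jag} insert many points by gradient methods, without a global guarantee. Koh, Steinhardt and Liang \cite{ksl} show that two distinct points with fractional multiplicities suffice against certain binary classifiers. A parallel literature counts the observations that must be \emph{deleted} to overturn a coefficient \cite{bgm}. Moitra and Rohatgi \cite{mr} compute a fractional version of that count in fixed dimension and rule out exact $n^{o(d)}$-time algorithms under the exponential time hypothesis. Rubinstein and Hopkins \cite{rh} give efficient certificates, and Konrad and Kuschnig \cite{kk} obtain an exact tipping count by holding the adjustment fixed. None of these results determines how well the worst batch of \emph{new} points can be approximated when the dimension is part of the input.

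We determine this exactly. Let $\kappa$ be the asymmetry of the feasible polytope about the sample mean, and put $L=(1+\kappa)/2$. For example, a box with every sample mean in the middle third of its range has $L^2\le9/4$. We prove the following for any number of covariates.
\begin{itemize}
\item If $\tau$ new points are needed to overturn the sign, then $\lceil L^2\tau\rceil+2$ points that do so can be found in polynomial time (Theorem~\ref{thm:tip}). Similarly, we find $\lceil L^2k\rceil+1$ points that move the correlation as far as any $k$ points can, up to $\varepsilon$. No extra points are needed if $k=1$ or $\kappa=1$ (Theorem~\ref{thm:correct}).
\item For every rational $\kappa>1$, neither factor $L^2$ can be lowered unless $\mathrm P=\mathrm{NP}$ (Corollary~\ref{cor:opt}). Two points are already hard in a box (Theorem~\ref{thm:box}).
\end{itemize}

Section~\ref{sec:pre} gives definitions and the published results we use. Section~\ref{sec:res} reduces the problem to a convex set in the plane, and Section~\ref{sec:alg} derives the algorithms. Section~\ref{sec:hard} proves the matching lower bound. Sections~\ref{sec:disc} and~\ref{sec:conc} discuss limitations and conclude.

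\section{Prerequisites}
\label{sec:pre}

\begin{table}[ht]
\centering
\caption{Key notation}
\begin{tabular}{@{}cl@{}}
\toprule
Symbol & Description\\ \midrule
$D,\ n,\ d$ & Dataset, its cardinality, number of covariates\\
$\F,\ \kappa,\ L$ & Feasible polytope, its asymmetry, $(1+\kappa)/2$\\
$S,\ \Sigma$ & Scatter matrix of $D$, residual scatter matrix of $(x,y)$\\
$u(z),\ \lambda(z)$ & Residual pair and covariate leverage of a point $z$\\
$\R_k,\ \tau$ & Correlations reachable with $k$ new points, tipping number\\
$\Delta_kr,\ \Delta_kp$ & $k$-ary sensitivities\\ \bottomrule
\end{tabular}
\end{table}

An observation is a vector $z=(x,y,w)\in\mathbb R^2\times\mathbb R^d$. The input is a bounded polytope $\F$, given by rational inequalities, and a multiset $D$ of $n$ rational points of $\F$. We translate so that $D$ has mean $0$, and we assume that its scatter matrix $S=\sum_{z\in D}zz^\top$ is positive definite. Then $n\ge d+3$ and $0$ is interior to $\F$, so we may write $\F=\{z:Mz\le\one\}$. A \emph{batch} is a finite multiset of points of $\F$. In block matrices, the subscript $o$ denotes the two coordinates $(x,y)$.

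\begin{definition}
For positive definite $S$, put $\Sigma(S)=S_{oo}-S_{ow}S_{ww}^{-1}S_{wo}$. The partial correlation is
\[
r(S)=\frac{\Sigma(S)_{12}}{\sqrt{\Sigma(S)_{11}\Sigma(S)_{22}}}.
\]
For a dataset, $\Sigma(\cdot)$ and $r(\cdot)$ are evaluated at its scatter matrix about its own mean.
\end{definition}

For $d=0$ this is the Pearson correlation. We abbreviate $\Sigma=\Sigma(D)$. The coefficient of $x$ in the regression of $y$ on $(1,x,w)$ is $\Sigma_{12}/\Sigma_{11}$. The residual pair and the leverage of $z=(x,y,w)$, always taken with respect to $D$, are
\[
u(z)=(x,y)^\top-S_{ow}S_{ww}^{-1}w,\qquad \lambda(z)=w^\top S_{ww}^{-1}w.
\]

\begin{theorem}[t-test for partial correlation \cite{fisher}]
\label{thm:t}
The two-sided p-value of a dataset with $\nu+d+2$ points and partial correlation $r$ is
\[
P_\nu(r)=\frac{2}{\mathrm B(1/2,\nu/2)}\int_{|r|}^1(1-t^2)^{\nu/2-1}\,dt.
\]
\end{theorem}

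For $\nu\ge2$ the integrand is at most $1$ and the prefactor is at most $\sqrt\nu$, so $P_\nu$ is $\sqrt\nu$-Lipschitz.

\begin{definition}
Let $\R_k=\{r(D\cup B):|B|=k\}$. Following \cite{harary}, the $k$-ary sensitivities are
\[
\Delta_kr=\max_{|B|=k}|r(D\cup B)-r(D)|,\qquad
\Delta_kp=\max_{|B|=k}|p(D\cup B)-p(D)|,
\]
where $p$ is the p-value. The tipping number is $\tau=\min\{k:0\in\R_k\}$.
\end{definition}

Each $\R_k$ is a compact interval. Adding the current mean leaves the scatter matrix unchanged, so $\R_k\subseteq\R_{k+1}$.

\begin{definition}
The asymmetry of $\F$ about the sample mean is the least $\kappa\ge1$ with $-\F\subseteq\kappa\F$. We put $L=(1+\kappa)/2$.
\end{definition}

This is Minkowski's coefficient of asymmetry. It is computed by one linear program for each row of $M$. We also use three published results.

\begin{theorem}[Batch form of Welford's recurrence \cite{welford,cgl}]
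If the $k$ points of $B$ are the columns of $Z$, then $D\cup B$ has scatter matrix $S+ZW_kZ^\top$, where
\[
W_k=I-\frac{\one\one^\top}{n+k}=\Bigl(I+\frac{\one\one^\top}{n}\Bigr)^{-1}.
\]
\end{theorem}

\begin{theorem}[\cite{ktk}]
\label{thm:qp}
A rational convex quadratic function that is bounded below on a nonempty rational polyhedron has a rational minimizer there, which can be found in polynomial time.
\end{theorem}

A \emph{label cover} instance is a simple bipartite graph $(V_1,V_2,E)$ in which all vertices of $V_1$ have the same positive degree, with a map $\pi_{ij}:\mathcal A\to\mathcal A$ for each edge $ij$. A labeling $\ell:V_1\cup V_2\to\mathcal A$ satisfies $ij$ if $\pi_{ij}(\ell(i))=\ell(j)$.

\begin{theorem}[\cite{almss,raz,hastad}]
\label{thm:pcp}
\leavevmode
\begin{itemize}
\item[(I)] For every $\varepsilon>0$ there is a finite alphabet $\mathcal A$ for which it is NP-hard to distinguish fully satisfiable label cover instances from those in which no labeling satisfies more than an $\varepsilon$ fraction of the edges.
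\item[(II)] There is a rational $\gamma>0$ for which it is NP-hard, given a graph and an integer $t$, to distinguish a maximum cut of at least $t$ from one of at most $(1-2\gamma)t$.
\end{itemize}
\end{theorem}

\section{$k$-ary sensitivity}
\label{sec:res}

We first show that any batch can be imitated by a rank-one update of $S$. We then enclose these updates in a convex set, every element of which is realized by a somewhat larger batch.

\begin{proposition}
\label{prop:update}
Let $Z$ have columns $z_i=(x_i,y_i,w_i)$, let $U$ have columns $u(z_i)$, and let $\Gamma_{ij}=w_i^\top S_{ww}^{-1}w_j$. For positive definite $W$,
\[
\Sigma(S+ZWZ^\top)=\Sigma+U(W^{-1}+\Gamma)^{-1}U^\top.
\]
In particular, for any vector $g$ and $t\ge0$,
\begin{equation}
\label{eq:one}
\Sigma(S+tgg^\top)=\Sigma+\frac{t}{1+t\lambda(g)}\,u(g)u(g)^\top.
\end{equation}
\end{proposition}

\begin{proof}
Subtracting a linear function of $w$ from $(x,y)$ does not change Schur complements. We may therefore assume $S_{ow}=0$ and $Z_o=U$. The left side is then
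\[
\Sigma+U\bigl[W-WZ_w^\top(S_{ww}+Z_wWZ_w^\top)^{-1}Z_wW\bigr]U^\top,
\]
and the bracket equals $(W^{-1}+\Gamma)^{-1}$ by Woodbury's identity.
\end{proof}

\begin{lemma}
\label{lem:rank}
For every batch $B$ of size $k$ with matrix $Z$, there is $e\in\mathbb R^k$ such that
\[
e^\top W_k^{-1}e=\|e\|^2+\frac{(\one^\top e)^2}{n}\le1
\quad\text{and}\quad r(D\cup B)=r(S+hh^\top),\quad\text{where } h=Ze.
\]
\end{lemma}

\begin{proof}
Put $A=ZW_kZ^\top$, $S'=S+A$, $\Sigma'=\Sigma(S')$ and $r'=r(S')$. Fix a sign, let $v=(\sqrt{\Sigma'_{11}},\pm\sqrt{\Sigma'_{22}})^\top$, and take $b\ne0$ orthogonal to $v$. Extend $b$ to the vector $a\in\mathbb R^{2+d}$ for which the $w$-part of $S'a$ vanishes. Then $S'a=(\Sigma'b,0)$.

Let $e=W_kZ^\top a/\sqrt{a^\top Aa}$, or $e=0$ if $Aa=0$. Then $e^\top W_k^{-1}e\le1$. The vector $h=Ze$ satisfies $hh^\top a=Aa$, and $hh^\top\preceq A$ by Cauchy--Schwarz. Hence $S''=S+hh^\top$ satisfies
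\[
S''\preceq S',\qquad S''a=(\Sigma'b,0).
\]
The first relation gives $\Sigma(S'')\preceq\Sigma'$, because Schur complements are monotone. The second gives $\Sigma(S'')b=\Sigma'b$. Thus $\Sigma(S'')=\Sigma'-cvv^\top$ with $c\ge0$, and $c<1$ by positive definiteness. It follows that
\[
r(S'')=\frac{r'\mp c}{1-c}.
\]
Since $|r'|\le1$, this is at most $r'$ for the upper sign and at least $r'$ for the lower sign. The intermediate value theorem on the ellipsoid $e^\top W_k^{-1}e\le1$ gives the result.
\end{proof}

We now collect the positive and negative terms of $Ze$ separately. This is the device behind Elfving's set in optimal design \cite{elfving}, and a similar merging of points appears in \cite{ksl}.

\begin{definition}
Let $\K$ be the polyhedral cone of tuples $\omega=(\alpha,\beta,g_+,g_-)$ with $\alpha,\beta\ge0$, $Mg_+\le\alpha\one$ and $Mg_-\le\beta\one$. Equivalently, $g_+\in\alpha\F$ and $g_-\in\beta\F$. Write $g=g_+-g_-$. For real $k>0$ put
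\[
\psi_k(\omega)=\frac{(\alpha+\beta)^2}{k}+\frac{(\alpha-\beta)^2}{n},\qquad
\Q_k=\{u(g):\omega\in\K,\ \psi_k(\omega)+\lambda(g)\le1\}.
\]
For integer $k\ge1$, let $c_k=k$ if $k$ is even and $c_k=k-1/(n+k)$ if $k$ is odd. Define $\Q_k^\circ$ like $\Q_k$, but with $\beta=0$ and with $\psi_k$ replaced by $\psi_k^\circ=\alpha^2/c_k$.
\end{definition}

Both $\Q_k$ and $\Q_k^\circ$ are convex subsets of the plane. The factor $L^2$ comes from the following rounding step.

\begin{lemma}
\label{lem:round}
Let $k>0$ be real and let $\omega\in\K$ have $g\ne0$. There is an explicit batch of at most $\lceil L^2k\rceil+1$ points that adds $cgg^\top$ to $S$, where $c\ge1/\psi_k(\omega)$. It has at most two distinct points and is unchanged by rescaling $\omega$.
\end{lemma}

\begin{proof}
By convexity and $-\F\subseteq\kappa\F$, the points
\[
z_+=\frac{g}{\alpha+\kappa\beta},\qquad z_-=\frac{-g}{\kappa\alpha+\beta}
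\]
lie in $\F$. Put $\alpha'=\alpha(\alpha+\kappa\beta)/(\alpha+\beta)$ and $\beta'=\beta(\kappa\alpha+\beta)/(\alpha+\beta)$. Then
\[
\alpha'z_+-\beta'z_-=g,\qquad \alpha'-\beta'=\alpha-\beta,\qquad
\alpha'+\beta'=\alpha+\beta+\frac{2(\kappa-1)\alpha\beta}{\alpha+\beta}\le L(\alpha+\beta).
\]
Take $k_+$ copies of $z_+$ and $k_-$ copies of $z_-$, where
\[
k_+=\Bigl\lceil\frac{L^2k\alpha'}{\alpha'+\beta'}\Bigr\rceil,\qquad
k_-=\Bigl\lceil\frac{L^2k\beta'}{\alpha'+\beta'}\Bigr\rceil.
\]
Their total $j$ is at most $\lceil L^2k\rceil+1$. The batch matrix has the form $Z=g\zeta^\top$, so the batch adds $cgg^\top$ with $c=\zeta^\top W_j\zeta$.

Let $e$ have entry $\alpha'/k_+$ at each copy of $z_+$ and $-\beta'/k_-$ at each copy of $z_-$. Then $\zeta^\top e=1$, $\one^\top e=\alpha-\beta$, and
\[
\|e\|^2\le\frac{(\alpha'+\beta')^2}{L^2k}\le\frac{(\alpha+\beta)^2}{k}.
\]
Cauchy--Schwarz now gives $1\le c\,e^\top W_j^{-1}e\le c\,\psi_k(\omega)$.
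\end{proof}

For $\xi\in\mathbb R^2$, define
\[
\varphi(\xi)=\frac{\Sigma_{12}+\xi_1\xi_2}{\sqrt{(\Sigma_{11}+\xi_1^2)(\Sigma_{22}+\xi_2^2)}}.
\]
Up to scaling, this is the bivariate one-point function studied in \cite{harary}. The next theorem says that $k$ points and $d$ covariates behave like one point drawn from a planar convex region.

\begin{theorem}
\label{thm:sandwich}
Let $k\ge1$ be an integer.
\begin{itemize}
\item[(I)] $\R_k\subseteq\varphi(\Q_k)\subseteq\R_{\lceil L^2k\rceil+1}$.
\item[(II)] If $k=1$ or $\kappa=1$, then $\R_k=\varphi(\Q_k^\circ)$.
\end{itemize}
\end{theorem}

\begin{proof}
(I) Given a batch $B$ of size $k$, take $e$ and $h$ from Lemma~\ref{lem:rank}. Let $e_i^\pm$ be the positive and negative parts of $e_i$, and put
\[
\omega_0=\Bigl(\sum e_i^+,\ \sum e_i^-,\ \sum e_i^+z_i,\ \sum e_i^-z_i\Bigr)\in\K.
\]
Its vector $g$ is $h$, and $\psi_k(\omega_0)\le1$ because $\|e\|_1^2\le k\|e\|^2$. We rescale as in \cite{llc}, setting $\omega=\omega_0/\sqrt{1+\lambda(h)}$. This point satisfies $\psi_k(\omega)+\lambda(g)\le1$, and $\varphi(u(g))=r(S+hh^\top)=r(D\cup B)$ by \eqref{eq:one}.

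Conversely, let $\psi_k(\omega)+\lambda(g)\le1$. If $g=0$, use the empty batch. Otherwise $0<\psi_k(\omega)\le1-\lambda(g)$, so the batch of Lemma~\ref{lem:round} has $c\ge1/(1-\lambda(g))$. Multiply its points by
\begin{equation}
\label{eq:shrink}
\theta=\bigl(c(1-\lambda(g))\bigr)^{-1/2}\le1.
\end{equation}
They stay in $\F$ and now add $gg^\top/(1-\lambda(g))$ to $S$. By \eqref{eq:one}, the resulting correlation is $\varphi(u(g))$.

(II) We claim that $h\in\sqrt{c_k}\,\F$. For $k=1$ we can take $h=\sqrt{c_1}\,z_1$ directly. For $\kappa=1$ we have $h\in\|e\|_1\F$. If $s\in\{\pm1\}^k$ holds the signs of $e$, then
\[
\|e\|_1^2=(s^\top e)^2\le s^\top W_ks=k-\frac{(\one^\top s)^2}{n+k}\le c_k.
\]
The first half of (I) therefore applies with $\omega_0=(\sqrt{c_k},0,h,0)$. In the second half, use $k$ points alternating between $g/\alpha$ and $-g/\alpha$, beginning with $g/\alpha$. They are feasible and add $gg^\top/\psi_k^\circ(\omega)$ to $S$.
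\end{proof}

\section{Main algorithm}
\label{sec:alg}

In the angles $\vartheta_i=\arctan(\xi_i/\sqrt{\Sigma_{ii}})$ we have
\begin{equation}
\label{eq:angle}
\varphi=r(D)\cos\vartheta_1\cos\vartheta_2+\sin\vartheta_1\sin\vartheta_2,
\end{equation}
which is $1$-Lipschitz in each angle. Algorithm~\ref{alg} therefore searches $\Q_k$ on an angular grid whose size depends only on the accuracy $\varepsilon\in(0,1)$. Batches are stored as points with multiplicities.

\begin{algorithm}[ht]
\caption{Encloses the partial correlations reachable with $k$ new points.}
\label{alg}
\begin{algorithmic}[1]
\Procedure{ComputePartialSensitivities}{$D,\F,k,\varepsilon$}
\State Center the data and compute $S$, $\Sigma$ and $\kappa$
\State If $k=1$ or $\kappa=1$, impose $\beta=0$ and set $\psi\gets\psi_k^\circ$; otherwise set $\psi\gets\psi_k$
\State Cut each $\xi_i$-axis at $O(1/\varepsilon)$ rationals into pieces on which $\vartheta_i$ varies by at most $\varepsilon/4$
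\For{each closed cell $C$ of the resulting grid}
\State Minimize $\psi(\omega)+\lambda(g)$ over $\omega\in\K$ with $u(g)\in C$
\State Retain the minimizer if the minimum is at most $1$
\EndFor
\State $\omega_-,\omega_+\gets$ the retained points with least and greatest $\varphi(u(g))$
\State Convert $\omega_\pm$ to batches $B_\pm$ as in Theorem~\ref{thm:sandwich}, replacing $\theta$ in \eqref{eq:shrink} by a rational in $[(1-\varepsilon/4)\theta,\theta]$
\State \Return $B_-,B_+$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:correct}
Let $k'=k$ if $k=1$ or $\kappa=1$, and $k'=\lceil L^2k\rceil+1$ otherwise. Algorithm~\ref{alg} returns batches of at most $k'$ points such that
\begin{equation}
\label{eq:enclose}
\R_k\subseteq[\,r(D\cup B_-)-\varepsilon,\ r(D\cup B_+)+\varepsilon\,].
\end{equation}
In particular, $\widehat\Delta=\max_\pm|r(D\cup B_\pm)-r(D)|$ satisfies $\Delta_kr-\varepsilon\le\widehat\Delta\le\Delta_{k'}r$.
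\end{theorem}

\begin{proof}
By Theorem~\ref{thm:sandwich}, every value in $\R_k$ is $\varphi(\xi)$ for some $\xi$ in a cell whose minimizer is retained. By \eqref{eq:angle}, $\varphi$ varies by at most $\varepsilon/2$ on that cell. By \eqref{eq:one}, rounding $\theta$ multiplies the argument of $\varphi$ by a factor in $[1-\varepsilon/4,1]$. Since $|d\vartheta_i/d\log|\xi_i||\le1/2$, each angle moves by at most $\varepsilon/4$, and $\varphi$ by at most another $\varepsilon/2$.
\end{proof}

\begin{theorem}
Algorithm~\ref{alg} runs in time polynomial in the input length, $\log k$ and $1/\varepsilon$.
\end{theorem}

\begin{proof}
The loop solves $O(\varepsilon^{-2})$ convex quadratic programs in $O(d+1)$ variables, to which Theorem~\ref{thm:qp} applies. The other steps are linear programs, linear algebra, and evaluations of tangents and square roots to polynomially many bits.
\end{proof}

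\begin{corollary}
Let $\nu=n+k-d-2$. The maximum of $|P_\nu(r)-p(D)|$ over the points $r\in[-1,1]$ of the interval in \eqref{eq:enclose} is an upper bound for $\Delta_kp$. If $k=1$ or $\kappa=1$, it exceeds $\Delta_kp$ by at most $\varepsilon\sqrt\nu$.
\end{corollary}

\begin{proof}
The bound follows from \eqref{eq:enclose} and Theorem~\ref{thm:t}. When $k'=k$, every point of the interval is within $\varepsilon$ of $\R_k$, and $P_\nu$ is $\sqrt\nu$-Lipschitz.
\end{proof}

For the tipping number, no tolerance in $r$ is needed. Replacing $y$ by $-y$ if necessary, we assume $r(D)<0$.

\begin{theorem}
\label{thm:tip}
A batch $B$ with $r(D\cup B)\ge0$ and $|B|\le\lceil L^2\tau\rceil+2$ can be found in time polynomial in the input length.
\end{theorem}

\begin{proof}
Let $\sigma=-\Sigma_{12}>0$ and $\K_1=\{\omega\in\K:\alpha+\beta\le1\}$, and put
\[
\Phi(\omega)=\frac{u_1(g)u_2(g)}{\sigma}-\lambda(g)-\frac{(\alpha-\beta)^2}{n},\qquad
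\Phi^*=\max_{\K_1}\Phi.
\]
Choose $t>0$ of polynomial bit length such that $\pm z\in\F$ for $z=(t,t,0)$. The point $(\frac12,\frac12,\frac z2,-\frac z2)$ shows that $\Phi^*\ge t^2/\sigma$.

\emph{From $\Phi$ to a batch.} Suppose $\omega\in\K_1$ has $\Phi(\omega)>0$, and put $k=1/\Phi(\omega)$. The inequality $\Phi\ge(\alpha+\beta)^2/k$ holds at $\omega$ and is homogeneous. After rescaling $\omega$ so that $u_1u_2=\sigma$, it reads $\psi_k+\lambda(g)\le1$. The batch of Lemma~\ref{lem:round} then has $c/(1+c\lambda(g))\ge1$. By \eqref{eq:one}, it makes the correlation nonnegative, using at most $\lceil L^2k\rceil+1$ points. In particular, $\tau$ is finite.

\emph{From a batch to $\Phi$.} By Theorem~\ref{thm:sandwich}(I), some nonzero $\omega\in\K$ has $u_1u_2=\sigma$ and $\psi_\tau+\lambda(g)\le1$. Hence $\Phi(\omega)\ge(\alpha+\beta)^2/\tau$, and so $\Phi^*\ge1/\tau$.

It therefore suffices to find a rational $\omega\in\K_1$ with $0<1/\Phi(\omega)\le1/\Phi^*+1/L^2$.

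\emph{Maximizing $\Phi$.} For $0\le s\le\max_{\K_1}u_1$, let $f(s)$ be the maximum of $\Phi$ on $\K_1\cap\{u_1=s\}$. On this slice $\Phi$ is concave, so Theorem~\ref{thm:qp} evaluates $f(s)$ exactly. Exchanging $(\alpha,g_+)$ with $(\beta,g_-)$ shows that $\max f=\Phi^*$. The function $f$ has two further properties.
\begin{enumerate}
\item[(i)] By scaling, $f(\theta s)\ge\theta^2f(s)$ for $0\le\theta\le1$. Thus $\{f>0\}$ is an interval with left endpoint $0$.
\item[(ii)] On that interval $\sqrt f$ is concave. Indeed $\Phi=\ell^2-\Psi$, where $\ell=(u_1+u_2)/(2\sqrt\sigma)$ and $\Psi$ is a positive semidefinite form. Hence $\sqrt\Phi$ is concave on the convex cone $\ell\ge\sqrt\Psi$. This cone contains every point with $\Phi>0$ and $u_1>0$, and maximizing over slices preserves concavity.
\end{enumerate}
Now perform a ternary search. At the trisection points $s<s'$ of the current interval, discard the right third if $f(s')\le\max(f(s),0)$, and the left third otherwise. By (i) and (ii), a maximizer $s^*$ always remains. By (i), the left endpoint $s_0$ satisfies $f(s_0)\ge(s_0/s^*)^2\Phi^*$. Since $s^*\ge\sigma\Phi^*/\max_{\K_1}u_2$ and $\Phi^*\ge t^2/\sigma$, polynomially many steps give the required accuracy.
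\end{proof}

\section{Hardness}
\label{sec:hard}

In our hard instances the covariates are exactly uncorrelated with $x$ and $y$. By \eqref{eq:one}, a single point then gains nothing from leverage. Two points can gain: if they share an extreme covariate vector, the adjustment absorbs their common component and leaves their difference. Finding such a vector is a norm maximization problem.

\subsection{Polytopes}

Norm maximization over polytopes is known to be hard to approximate within every constant \cite{brieden}, building on \cite{br}. We include a proof of the normalized form that we need.

\begin{lemma}
\label{lem:norm}
Fix $\gamma\in(0,1)$. Consider polytopes $\mathcal P=-\mathcal P\subset\mathbb R^d$ that contain the coordinate unit vectors, given by inequalities together with a positive integer $m\le d$. It is NP-hard to distinguish $\max_{\mathcal P}\|w\|^2\ge m$ from $\max_{\mathcal P}\|w\|^2\le\gamma m$.
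\end{lemma}

\begin{proof}
Let $q=\lceil2/\gamma\rceil$, take a label cover instance from Theorem~\ref{thm:pcp}(I) with $\varepsilon=\gamma/(2q^2)$, and put $m=|V_1|$. The coordinates are $w_{i,a}$ for $i\in V_1$ and $a\in\mathcal A$. Impose $\sum_a|w_{i,a}|\le1$ for each $i$. Also impose
\begin{equation}
\label{eq:tuple}
|w_{i_1,a_1}|+\dots+|w_{i_q,a_q}|\le1
\end{equation}
whenever $i_1,\dots,i_q$ are neighbors of one vertex $j$, with repetitions allowed, and the labels $\pi_{i_lj}(a_l)$ are pairwise distinct. These constraints amount to polynomially many linear inequalities. The coordinates in \eqref{eq:tuple} are distinct, so the unit vectors are feasible.

The indicator vector of a satisfying labeling has at most one nonzero term in \eqref{eq:tuple}. It is therefore feasible, and its squared norm is $m$.

Suppose instead that no labeling satisfies more than an $\varepsilon$ fraction, and let $w\in\mathcal P$. Give $i$ a label $a(i)$ that maximizes $|w_{i,a}|$, and call the maximum $\mu_i$. Then $\|w\|^2\le\sum_i\mu_i$. Draw $j$ with probability proportional to its degree, and draw $q$ independent uniform neighbors $i_l$. Each $i_l$ is uniform on $V_1$. The probability that two given projections $\pi_{i_lj}(a(i_l))$ agree is at most the fraction of edges satisfied by giving each $j$ its most frequent projection, hence at most $\varepsilon$. So $\sum_l\mu_{i_l}\le1$ outside an event of probability at most $q^2\varepsilon$, on which the sum is at most $q$. Taking expectations gives $\frac1m\sum_i\mu_i\le1/q+q^2\varepsilon\le\gamma$.
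\end{proof}

\begin{theorem}
\label{thm:hard}
Fix a rational $\kappa>1$ and a number $1\le\Lambda<L^2$. There is $\delta>0$ such that, for every fixed even $k\ge2$, it is NP-hard to distinguish the following cases among instances with asymmetry $\kappa$ and $r(D)\le-1/2$:
\begin{itemize}
\item[(I)] some batch of $k$ points gives $r(D\cup B)\ge\delta$;
\item[(II)] every batch of at most $\Lambda k$ points gives $r(D\cup B)\le-\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose a rational $0<\eta\le1/(4\kappa)$ with $\Lambda\le(1-7\eta^2)L^2$. Take $(\mathcal P,m)$ from Lemma~\ref{lem:norm} with $\gamma=\eta^4/L^2$. We use the coordinates $(a,b)$ defined by $x=a+b$ and $y=a-b$.

\emph{The region.} Let $\F=\mathcal T\times\mathcal P$, where $\mathcal T$ is the trapezoid with vertices
\[
(a,b)=(\pm1,\ 1/\eta),\qquad (a,b)=(\pm1/\kappa,\ -1/(\kappa\eta)).
\]
The vertices of $-\mathcal T/\kappa$ lie in $\mathcal T$, and the range of $b$ excludes any smaller factor. So $\F$ has asymmetry exactly $\kappa$ about $0$. The slanted sides of $\mathcal T$ are $|a|=1/L+\eta b(\kappa-1)/(\kappa+1)$. By Cauchy--Schwarz, every point of $\mathcal T$ therefore satisfies
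\begin{equation}
\label{eq:trap}
a^2\le\Bigl(\frac1L+\eta|b|\Bigr)^2\le\frac{1}{L^2(1-2\eta^2)}+\frac{b^2}{2}.
\end{equation}

\emph{The data.} In the coordinates $(a,b,w)$, let $D$ consist of
\begin{itemize}
\item $k/2$ copies of each of $(\pm2\eta,0,0)$ and $(0,\pm1,0)$;
\item $km$ copies of each of $(0,0,\pm\eta^2v)$, for every coordinate unit vector $v$;
\item enough copies of the origin to make $n\ge2L^2k$.
\end{itemize}
These points lie in $\F$ and have mean $0$. We have $S_{ow}=0$ and
\[
\Sigma_{11}=\Sigma_{22}=k(1+4\eta^2),\qquad \Sigma_{12}=-k(1-4\eta^2),\qquad
\lambda(z)=\frac{\|w\|^2}{2km\eta^4}.
\]
In particular $r(D)\le-1/2$. For a batch with coordinate vectors $\mathbf a$ and $\mathbf b$, put $H=\one\one^\top/n+\Gamma\succeq0$. Proposition~\ref{prop:update} gives
\begin{equation}
\label{eq:cov}
\Sigma(D\cup B)_{12}=-k(1-4\eta^2)+\mathbf a^\top(I+H)^{-1}\mathbf a-\mathbf b^\top(I+H)^{-1}\mathbf b.
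\end{equation}

\emph{Case (I).} Suppose some $w\in\mathcal P$ has $\|w\|^2\ge m$. Take $k/2$ copies of each of $(\pm1,1/\eta,w)$. They share a leverage $\lambda\ge1/(2k\eta^4)$, and $H=(1/n+\lambda)\one\one^\top$. Since $\mathbf a\perp\one$, the term in $\mathbf a$ equals $k$. The subtracted term is
\[
\frac{k/\eta^2}{1+k(1/n+\lambda)}\le\frac1{\eta^2\lambda}\le2k\eta^2.
\]
Thus \eqref{eq:cov} is at least $2k\eta^2$.

\emph{Case (II).} Suppose $\|w\|^2\le\gamma m$ on $\mathcal P$. Every feasible point then has leverage at most $1/(2L^2k)$. A batch of at most $\Lambda k$ points has $\operatorname{tr}H\le1$, so $\frac12I\preceq(I+H)^{-1}\preceq I$. By \eqref{eq:trap}, the last two terms of \eqref{eq:cov} total at most
\[
\sum_i\Bigl(a_i^2-\frac{b_i^2}{2}\Bigr)\le k\,\frac{1-7\eta^2}{1-2\eta^2}\le k(1-5\eta^2).
\]
Thus \eqref{eq:cov} is at most $-k\eta^2$.

In both cases, the diagonal entries of $\Sigma(D\cup B)$ are at most $2k+L^2k(1+1/\eta)^2\le3L^2k/\eta^2$. We may take $\delta=\eta^4/(3L^2)$.
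\end{proof}

Further copies of the origin do not affect the proof, and they make every $|r|\ge\delta$ significant at any prescribed level. It is therefore NP-hard even to distinguish a finding that $k$ points can significantly reverse from one that stays significant after any $\Lambda k$ points.

\begin{corollary}
\label{cor:opt}
Fix a rational $\kappa>1$ and constants $1\le\Lambda<L^2$ and $C\ge0$, and assume $\mathrm P\ne\mathrm{NP}$. On instances of asymmetry $\kappa$, no polynomial-time algorithm always returns a number in $[\tau,\Lambda\tau+C]$. For some fixed $k$ and $\varepsilon>0$, none always returns a number in $[\Delta_kr-\varepsilon,\ \Delta_{\lfloor\Lambda k+C\rfloor}r+\varepsilon]$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:hard} with some $\Lambda'\in(\Lambda,L^2)$ and an even $k$ satisfying $\Lambda k+C\le\Lambda'k$. In case (I), $\tau\le k$ and $\Delta_kr\ge|r(D)|+\delta$. In case (II), $\tau>\Lambda'k$. Moreover $\Delta_jr\le|r(D)|$ for $j\le\Lambda'k$, because the correlation stays in $[-1,0]$ and $r(D)\le-1/2$. With $\varepsilon=\delta/3$, either algorithm would separate the two cases.
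\end{proof}

\subsection{Boxes}

The jump from one point to two also occurs for boxes, the direct analogue of the rectangles in \cite{harary}, however close the mean is to the center. The source of hardness is norm maximization over parallelotopes \cite{bgkl}.

\begin{theorem}
\label{thm:box}
For every rational $\kappa>1$ there is $\varepsilon>0$ such that approximating $\Delta_2r$ within $\varepsilon$ is NP-hard for data of mean $0$ in $\F=[-1,\kappa]\times[-\kappa,1]\times[-1,1]^d$.
\end{theorem}

\begin{proof}
Take an instance of Theorem~\ref{thm:pcp}(II) with $d$ vertices, none isolated. Such a graph has a cut of size at least $d/4$, so we may assume $t\ge d/4$. Let $A$ be its Laplacian plus $I$, and put $m=4t+d$. The maximum of $w^\top Aw$ on the cube is $d$ plus four times the maximum cut. It is thus either at least $m$ or at most $(1-\gamma)m$.

Write $A=\sum vv^\top$, summing over the signed incidence vectors of the edges and the coordinate unit vectors. Each $v$ has $\|A^{-1}v\|^2\le v^\top A^{-1}v\le1$. For a large constant integer $J$, put
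\[
\rho=\frac1{2J},\qquad \sigma=2\kappa+(1-\gamma/2)(\kappa-1)^2\rho,\qquad j=\lceil\sigma\rceil,\qquad s=\frac{\sigma}{2j}.
\]
Let $D$ contain $Jm$ copies of each $\pm(0,0,A^{-1}v)$, $j$ copies of each of $\pm(1,-s,0)$, the points $\pm(0,s,0)$, and enough copies of the origin to make $n\ge\rho^{-2}$. Then $S_{ow}=0$ and
\[
\lambda(z)=\rho\,w^\top Aw/m,\qquad \Sigma_{12}=-\sigma,\qquad r(D)=-\sqrt{j/(j+1)}\le-1/2.
\]
By Proposition~\ref{prop:update}, two points of leverage at most $\rho$ increase $\Sigma_{12}$ by $\mathbf x^\top(I-\Gamma)\mathbf y+O(\rho^2)$. Here $\mathbf x,\mathbf y$ are their coordinate vectors, and implied constants depend only on $\kappa$.

In the first case, scale a maximizer $w$ to have leverage exactly $\rho$. The points $(\kappa,1,w)$ and $(-1,-\kappa,w)$ give an increase of $2\kappa+(\kappa-1)^2\rho+O(\rho^2)$.

In the second case, every entry of $\Gamma$ is at most $(1-\gamma)\rho$ in absolute value. For fixed $\Gamma$, the bilinear form $\mathbf x^\top(I-\Gamma)\mathbf y$ is maximized with both $(x_i,y_i)$ at corners of the rectangle. If either corner is not $(\kappa,1)$ or $(-1,-\kappa)$, its value is at most $\kappa-1+O(\rho)$. If the same one of these two corners is used twice, its value is $2\kappa-\kappa\one^\top\Gamma\one\le2\kappa$. Otherwise it is
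\[
2\kappa+(\kappa-1)^2\Gamma_{12}-\kappa(\Gamma_{11}+\Gamma_{22}-2\Gamma_{12})\le2\kappa+(1-\gamma)(\kappa-1)^2\rho.
\]

For $J$ large enough, $\Sigma(D\cup B)_{12}$ thus reaches $\gamma(\kappa-1)^2\rho/4$ in the first case and never exceeds the negative of that number in the second. The diagonal entries are bounded by a constant. As in Corollary~\ref{cor:opt}, this gives a constant gap in $\Delta_2r$.
\end{proof}

\section{Discussion}
\label{sec:disc}

Both algorithms read the data only through $n$, the mean and $S$, so they can run alongside Welford's updates on a stream. They also apply to targets other than zero. Replacing $y$ by $y-b_0x$ preserves $\kappa$, so $L^2$ is also the threshold for the number of points needed to drive a least-squares coefficient to any given value $b_0$.

Some questions remain open. Our matching lower bound uses general polytopes. For boxes we show hardness for two points, but we do not determine the optimal factor. For p-values, the enclosure \eqref{eq:enclose} always gives a valid certificate. A batch of $k'>k$ points adds degrees of freedom, however, so we do not claim the factor $L^2$ for the number of points needed merely to lose significance. Finally, a rare binary covariate makes $\kappa$ large, and we have not measured how far the enclosure is from $\R_k$ on real data.

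\section{Conclusion}
\label{sec:conc}

Adjusting a correlation for covariates preserves the tractability of primary sensitivity, but the sensitivity to two points is NP-hard. For general batches, a planar convex region captures the worst case up to a factor $((1+\kappa)/2)^2$ in the number of points. This factor does not depend on the sample size or the number of covariates, and it is optimal for polynomial-time algorithms unless $\mathrm P=\mathrm{NP}$.

\end{document}
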